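# Learning Bounds for Kernel Regression using a Loss-Dependent Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The excess risk of kernel regression is usually bounded through the effective dimension $\sum_i\mu_i/(\mu_i+\lambda)$, where the $\mu_i$ are the eigenvalues of the kernel. We replace it by the smaller quantity $\sum_i\mu_i^2/((\mu_i+\lambda)(\mu_i+\lambda/\kappa))$, where $\kappa$ is the ratio of the largest to the smallest curvature of the loss. The resulting oracle inequality has leading constant one and exponential confidence. It allows misspecification, heavy-tailed outputs, and unbounded kernels of infinite trace, for which the usual dimension is infinite. Lower bounds show that the dependence on the loss is necessary, up to factors logarithmic in $\kappa$. For least squares, they also show that square summability of the eigenvalues is the exact condition for uniform learnability.

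## 1 Introduction

A kernel method works in an infinite dimensional space, but at a given accuracy only finitely many directions matter. Zhang (2005) made this precise for bounded kernels and for losses whose curvature lies between constants $c_l$ and $c_u$. His main theorem bounds the excess risk of empirical risk minimization over a bounded convex set by $O(\lambda+D_\lambda/n)$, where

$$D_\lambda=\sum_i\frac{\mu_i}{\mu_i+\lambda}.$$

We prove an oracle inequality of the same form, for a different estimator, with the dimension

$$D_{\lambda,\kappa}=\sum_i\frac{\mu_i}{\mu_i+\lambda}\cdot\frac{\mu_i}{\mu_i+\lambda/\kappa},\qquad \kappa=c_u/c_l. \tag{1}$$

This quantity increases to $D_\lambda$ as $\kappa\to\infty$. The replacement can improve the exponent of the convergence rate, by an amount that depends on the loss. Moreover, (1) is finite whenever $\sum_i\mu_i^2<\infty$, whereas $D_\lambda$ requires $\sum_i\mu_i<\infty$. Our bound needs nothing else from the kernel.

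The dimension $D_\lambda$, or an equivalent fixed point, appears in localized Rademacher bounds (Mendelson, 2003; Bartlett et al., 2005) and in the analysis of ridge regression (Caponnetto and De Vito, 2007; Mourtada and Rosasco, 2022). The special case $D_{\lambda,1}$ is the variance of fixed design ridge regression, which Zhang computed before bounding it by $D_\lambda$. Hsu et al. (2014) retain $D_{\lambda,1}$ in the noise term for random design, but their misspecification term and sample size condition involve $D_\lambda$. Mei et al. (2022) give sharper descriptions of ridge regression under concentration assumptions on the features.

A second line of work removes boundedness by allowing predictors outside the reference class. Vaškevičius and Zhivotovskiy (2023) showed that this can improve on constrained least squares. For least squares in dimension $d$, Mourtada et al. (2022) obtained the rate $(d\ln(n/d)+t)/n$ with confidence $1-e^{-t}$, assuming only a conditional second moment. Mourtada et al. (2023) treat ridge-type estimators in expectation, with a complexity of the type $D_\lambda$. We know of no earlier distribution-free oracle inequality with the dimension (1).

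Our estimator combines coefficient regularization (Sun and Wu, 2011), functional gradient steps (Friedman, 2001), and geometrically growing batches (Hazan and Kale, 2014). The probability estimates use exchangeable priors (Catoni, 2007), truncation and Gaussian perturbation (Audibert and Catoni, 2011; Oliveira, 2016), leverage scores of random subsamples (Cohen et al., 2015), and offset processes (Liang et al., 2015). The combination of duality and Gaussian rounding in Lemma 4.2 comes from robust mean estimation (Depersin and Lecué, 2022). The main new step is Lemma 4.4, which assembles a predictor from corrections at about $\log_2\kappa$ amplitudes without using their Hilbert space norms.

Section 2 describes the problem. Section 3 derives (1) from a sign reconstruction problem, which also yields a lower bound. The main theorem is proved in Section 4. Section 5 contains examples and a second lower bound, and Section 6 concludes.

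## 2 Kernel Regression

We observe $n$ independent copies of $z=(x,y)$, with values in a standard Borel space. The risk of a predictor $p$ is $L(p)=E\phi(p(x),y)$, where $E|\phi(0,y)|<\infty$. Let $\phi'$ be the derivative in the first argument, and let

$$d_\phi(p,q;y)=\phi(q,y)-\phi(p,y)-\phi'(p,y)(q-p).$$

As in Zhang (2005), we assume that

$$c_l(p-q)^2\le d_\phi(p,q;y)\le c_u(p-q)^2,\qquad 0<c_l\le c_u. \tag{2}$$

The difference quotients of $\phi'$ then lie in $[2c_l,2c_u]$. We also assume that for known $b,G>0$, almost surely,

$$E[\phi'(-b,y)\mid x]\le0\le E[\phi'(b,y)\mid x],\qquad E\Big[\max_{|q|\le b}\phi'(q,y)^2\,\Big|\,x\Big]\le G^2. \tag{3}$$

For least squares, $c_l=c_u=1$, and (3) holds with $G=4b$ whenever $E[y^2\mid x]\le b^2$.

Let $K$ be a measurable positive semidefinite kernel with reproducing kernel Hilbert space $H$. We require only that $EK(x,x')^2<\infty$ for independent $x,x'$. The operator $(T_Kv)(x)=E_{x'}K(x,x')v(x')$ on $L^2$ then has eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$, and $\sum_i\mu_i^2=EK(x,x')^2$. When $EK(x,x)<\infty$, these are the eigenvalues of kernel PCA.

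Optimality will be measured as follows.

**Definition 2.1** *For a nonincreasing nonnegative sequence $\mu$, let $\mathcal P(\mu)$ consist of the distributions with $x\in\ell^2$ and $|y|\le1$ for which the linear kernel is square integrable and has $i$-th eigenvalue at most $\mu_i$ for every $i$. For a given loss, put*

$$\mathcal M_n(\mu,A)=\inf_{\hat p}\sup_{\mathcal P(\mu)}\Big\{EL(\hat p)-\inf_{\|p\|_H\le A}L(p)\Big\},$$

*where $\hat p$ ranges over all estimators, with values in $H$ or not.*

Throughout, $c$ denotes an absolute constant that may change between occurrences.

## 3 Effective dimensionality in a sign reconstruction problem

Suppose that each eigendirection carries a weak signal of unknown sign. A competitor who knows the signs, but has a norm constraint, can exploit a fraction $\tau_i=\mu_i/(\mu_i+\lambda)$ of signal $i$. A learner has no norm constraint, but must guess the signs. If the loss has curvature $\kappa$ near zero, the value of an uncertain guess is divided by $\kappa$. The signal strength can then be raised to about $\tau_i'/n$, where $\tau_i'=\mu_i/(\mu_i+\lambda/\kappa)$, before the learner catches up. This leads to $\sum_i\tau_i\tau_i'=D_{\lambda,\kappa}$. We now carry out the computation.

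**Lemma 3.1** *Let $s$ be a uniform sign. Given $s$, let $o_1,\dots,o_N$ be independent signs with means $\theta_1s,\dots,\theta_Ns$. Then $E(E[s\mid o])^2\le2\sum_i\theta_i^2$.*

**Proof** By Pinsker's inequality, the left side is at most twice the mutual information $I(s;o)$. Conditional independence gives $I(s;o)\le\sum_iI(s;o_i)\le\sum_i\theta_i^2$. □

For $\kappa\ge1$, put $\delta=1/(16\ln(64\kappa))$ and

$$\phi_\kappa(q,y)=(q-y)^2+\min_u\{(\kappa-1)(q-u)^2+\delta|u|\}.$$

The second term is a Huber function. For $|y|\le1$, this loss satisfies (2) and (3) with $c_l=1$, $c_u=\kappa$, $b=1$ and $G=5$.

**Proposition 3.1** *If $D_{\lambda,\kappa}\le n\lambda A^2$ and $D_{\lambda/\kappa}\le\delta n$, then for the loss $\phi_\kappa$,*

$$\mathcal M_n(\mu,A)\ge\frac{D_{\lambda,\kappa}}{128\,n\ln(64\kappa)}.$$

**Proof** For $\mu_i>0$ let $\pi_i=\tau_i'/(n\delta)$, so that $\sum_i\pi_i\le1$. Draw independent uniform signs $s_i$. With probability $\pi_i$, let $x=\sqrt{\mu_i/\pi_i}\,e_i$ and let $y$ be a sign with mean $\delta s_i$. Otherwise let $x=y=0$. The eigenvalues are exactly $\mu_i$. Call $L(0)-L(p)$ the gain of $p$.

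The linear function with value $\delta\tau_is_i/2$ at the $i$-th atom has squared norm

$$\sum_i\frac{\pi_i\delta^2\tau_i^2}{4\mu_i}\le\frac{\delta D_{\lambda,\kappa}}{4n\lambda}\le A^2.$$

Since the Huber term is at most $\delta|q|$, its gain is at least $\sum_i\pi_i\delta^2\tau_i/4$.

Let $\bar s_i$ be the posterior mean of $s_i$. The posterior gain from predicting $q$ at the $i$-th atom is

$$\max_u\{2\delta\bar s_iq-q^2-(\kappa-1)(q-u)^2-\delta|u|\}.$$

This is at most $\delta^2\bar s_i^2$. If $|\bar s_i|\le1/2$ and $\kappa>1$, it is also at most $\delta^2\bar s_i^2/(\kappa-1)$, because $2\delta\bar s_iu\le\delta|u|$. It is therefore always bounded by

$$\delta^2\big(2\bar s_i^2/\kappa+1\{|\bar s_i|>1/2\}\big).$$

Lemma 3.1 gives $E\bar s_i^2\le2\delta\tau_i'$. As $\tau_i'\le\kappa\tau_i$ and $\delta<1/64$, we have $2E\bar s_i^2/\kappa\le\tau_i/16$.

Let $Y$ be the sum of the labels observed at this atom. Then $\bar s_i=\tanh(Y\operatorname{artanh}\delta)$, so $|\bar s_i|>1/2$ implies $|Y|\ge1/(2\delta)$. Since $\cosh\frac14-1+\delta\sinh\frac14\le\frac1{16}$,

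$$E\cosh(Y/4)-1\le e^{n\pi_i/16}-1=(64\kappa)^{\tau_i'}-1\le64\kappa\tau_i'.$$

Also $\cosh(1/(8\delta))-1\ge(64\kappa)^2/4$. Markov's inequality gives $P(|\bar s_i|>1/2)\le\tau_i'/(16\kappa)\le\tau_i/16$.

Every estimator thus has average gain at most $\sum_i\pi_i\delta^2\tau_i/8$. The difference between the two gains is at least $\delta D_{\lambda,\kappa}/(8n)$. □

## 4 Complexity of Kernel Learning

We now construct an estimator whose excess risk is controlled by $D_{\lambda,\kappa}$. Replacing $\phi(q,y)$ by $(c_l/G^2)\phi(Gq/c_l,y)$, and rescaling $b$ and the predictors accordingly, we assume until Theorem 4.1 that $G=c_l=1$ and $c_u=\kappa$.

### 4.1 Decomposition of the loss and the predictor

Let $\chi(u)=\max(-1,\min(1,u))$, and note that $|u-\chi(u)|\le u^2/4$. Let $\chi_b$ denote truncation to $[-b,b]$.

Let $\bar\phi$ agree with $\phi$ on $[-b,b]$ and continue along its tangent lines outside this interval. By (3), $L(\chi_b(g))\le E\bar\phi(g(x),y)$ for every bounded $g$. Put $\varrho(y)=\max(1,\max_{|q|\le b}|\phi'(q,y)|)$, so that $E[\varrho^2\mid x]\le2$.

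Given a current predictor $h$ with $|h|\le b$, define

$$\ell(u,z)=\bar\phi\big(h(x)+u/\varrho(y),y\big)-\phi(h(x),y),\qquad r(z)=-\ell'(0,z).$$

In its first argument, $\ell$ is convex and 1-Lipschitz, vanishes at zero, and has a $2\kappa$-Lipschitz derivative. We suppress its second argument.

One *round* updates $h$ using three fresh batches of size $m$, with empirical means $\hat E,\hat E',\hat E''$. The first batch is $z_1,\dots,z_m$. Let $J=\lceil\log_2\kappa\rceil$ and $\sigma_j=2^{-j}$ for $0\le j\le J$. For $\lambda>0$ and $\beta_0,\dots,\beta_J\in\mathbb R^m$, set

$$q_j(x)=\frac1{\sigma_j\lambda m}\sum_{i=1}^m\big(\beta_{ji}+a\,r(z_i)1\{j=J\}\big)\varrho(y_i)K(x_i,x)-a\,h(x)1\{j=0\}.$$

The absolute constant $a\in(0,1/2)$ is fixed in Lemma 4.4. With $u_j(z)=\varrho(y)q_j(x)$ and $|\beta_j|^2=m^{-1}\sum_i\beta_{ji}^2$, write

$$U=\sum_j\sigma_j\chi(u_j),\qquad V=\sum_j\sigma_j\chi(u_j)^2,\qquad R=\sum_j\sigma_j|\beta_j|^2. \tag{4}$$

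Fix a finite or infinite list of positive scales $\lambda_1,\lambda_2,\dots$, and let $\gamma=155\cdot159$. The round has three steps.

1. For each $k$, take $\lambda=\lambda_k$ and minimize $\hat E'\ell(U)+\gamma(\hat E'V+R)$ over $\beta$.
2. Among these candidates, select one minimizing $\hat E''(\ell(U)+V)+32\ln(k)/m$.
3. Return $h^+=\chi_b\big(h+\sum_j\sigma_j\chi(q_j)\big)$.

Both objectives are bounded terms plus penalties that tend to infinity, and the first is continuous in $\beta$. Minimizers therefore exist and can be chosen measurably.

Since $\varrho\ge1$, we have $\chi(u_j)=\chi(\varrho\chi(q_j))$. Hence

$$E|\varrho\chi(q_j)-\chi(u_j)|\le E\varrho^2\chi(q_j)^2/4\le E\chi(u_j)^2/2.$$

The selected candidate consequently satisfies

$$L(h^+)-L(h)\le E\ell\Big(\sum_j\sigma_j\varrho\chi(q_j)\Big)\le E\ell(U)+EV/2. \tag{5}$$

### 4.2 Empirical ratio inequalities

For a random variable $\xi$ and $\Delta\ge0$, write $\xi\prec\Delta$ if $E\exp(\xi_+/c)\le e^{\Delta+1}$ for an absolute constant $c$. We use three consequences of the inequalities of Hölder, Jensen and Markov.

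- If $\xi_j\prec\Delta_j$ with a common constant, and nonnegative weights $\alpha_j$ have sum bounded by an absolute constant, then $\sum_j\alpha_j\xi_j\prec\sum_j\alpha_j\Delta_j$. No independence is needed.
- If $\xi\prec\Delta'$ conditionally on some data that determine $\Delta'$, and $\Delta'\prec\Delta$, then $\xi\prec\Delta$.
- If $\xi\prec\Delta$, then $\xi\le c(\Delta+1+t)$ with probability at least $1-e^{-t}$.

For a positive trace class operator $S$ with eigenvalues $s_i$, let $N(S)=\sum_i\min(1,s_i)$. In the next two lemmas, $\Phi(z)$ takes values in a separable Hilbert space, $E\|\Phi\|^2<\infty$, and $F=\langle w,\Phi\rangle$. We put $\Delta=N(E\Phi\Phi^T)$, and $r$ is any fixed function with $|r|\le1$.

**Lemma 4.1** *The nonnegative variable*

$$Z=m\sup_w\Big\{E\chi(F)^2+|(E-\hat E)r\chi(F)|-155\big(\hat E\chi(F)^2+\|w\|^2\big)\Big\}$$

*satisfies $Z\prec\Delta$.*

**Proof** Add an independent sample $z_{m+1},\dots,z_{2m}$. Write $\Phi_i,F_i,r_i$ for values at $z_i$, and $\sum,\sum'$ for sums over the two halves. For the double sample we may restrict $w$ to the span of the $\Phi_i$. For $I\subset\{1,\dots,2m\}$, define on this span

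$$A_I=\tfrac m9\,\mathrm{Id}+\sum_{i\in I}\Phi_i\Phi_i^T.$$

Include each index in $I$ independently with probability $1/9$, and draw $w'\sim\mathcal N(0,A_I^{-1})$. Let $\pi$ be the law of $X=(\chi(\langle w',\Phi_i\rangle))_{i\le2m}$.

Fix $w$. Put $f_i=\chi(F_i)$, $S=\sum f_i^2$, $S'=\sum'f_i^2$, $S_0=m\|w\|^2$ and $O=\{i:|F_i|>1\}$. Define $\nu$ like $\pi$, except that indices in $O$ are never included and the Gaussian has mean $w$. The chain rule and data processing give

$$\mathrm{KL}(\nu\|\pi)\le|O|\ln\tfrac98+\tfrac1{18}\Big(S_0+\sum_{i\notin O}F_i^2\Big)\le\tfrac18(S+S'+S_0). \tag{6}$$

We first bound the effect of the perturbation. Given $I$, the variable $g_i=\langle w'-w,\Phi_i\rangle$ is centered Gaussian with variance $v_i(I)=\Phi_i^TA_I^{-1}\Phi_i$. Let $e_i=E_\nu\chi(g_i)^2$ for $i\notin O$, and $e_i=0$ otherwise. The Sherman–Morrison formula gives $\min(1,v_i(I))\le2v_i(I\cup\{i\})$. Thus

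$$e:=\sum_{i\le2m}e_i\le18E_\nu\sum_{i\in I}v_i(I)\le162\,N\Big(\frac1m\sum_{i\le2m}\Phi_i\Phi_i^T\Big). \tag{7}$$

The last step uses the identity $\sum_{i\in I}v_i(I)=\sum_s s/(s+m/9)$, where $s$ runs over the eigenvalues of $\sum_{i\in I}\Phi_i\Phi_i^T$. Moreover,

$$f_i^2/2\le E_\nu X_i^2\le2f_i^2+2e_i,\qquad|E_\nu X_i-f_i|\le2f_i^2+2e_i. \tag{8}$$

The lower bound follows from the symmetry of $g_i$. For the others, note that $\frac12(\chi(F_i+g_i)+\chi(F_i-g_i))$ lies between $0$ and $f_i$. This and $|X_i|\le1$ settle the case $i\in O$. For $i\notin O$, use $|X_i|\le|f_i|+|\chi(g_i)|$, and observe that the preceding average equals $f_i$ unless $|f_i|+|\chi(g_i)|\ge1$.

Now define

$$\Theta_0=\tfrac12{\sum}'X_i^2-\tfrac32\sum X_i^2,\qquad\Theta_\pm=\pm\Big({\sum}'r_iX_i-\sum r_iX_i\Big)-\sum_{i\le2m}X_i^2.$$

For fixed $X\in[-1,1]^{2m}$, each $e^{\Theta}$ has mean at most one under independent random swaps $i\leftrightarrow m+i$, because $\cosh u\le e^{u^2/2}$. Swapping data points only permutes the coordinates of $\pi$. Therefore

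$$Y=\ln\int(e^{\Theta_0}+e^{\Theta_+}+e^{\Theta_-})\,d\pi$$

satisfies $Ee^Y\le3$. The entropy inequality $E_\nu\Theta\le\mathrm{KL}(\nu\|\pi)+Y$, with (6) and (8), gives for every $w$

$$S'\le25S+S_0+24e+8Y,$$

$$\Big|{\sum}'r_if_i-\sum r_if_i\Big|\le5(S+S')+S_0+4e+Y.$$

It follows that

$$S'+\Big|{\sum}'r_if_i-\sum r_if_i\Big|-155(S+S_0)\le148e+49Y.$$

By (7) and Proposition A.1, the supremum of the left side is $\prec\Delta$. Jensen's inequality over the second sample completes the proof. □

The truncation can be transferred from the functions to a single weight on the sample space.

**Lemma 4.2** *For every sample there is a function $\omega^0(z)\in[0,1]$ with $E(1-\omega^0)\le2Z/m$ such that, for all $w$ and all functions $0\le\omega\le\omega^0$,*

$$E\omega F^2+|\hat ErF-E\omega rF|\le c\big(\hat EF^2+\|w\|^2+Z/m+E(1-\omega)\big).$$

**Proof** Let $S$ be a positive operator of finite rank. Average the inequality $E\chi(F)^2\le155(\hat EF^2+\|w\|^2)+Z/m$ over $w\sim\mathcal N(0,S)$. Since $E\min(1,g^2)>1/2$ for a standard Gaussian $g$,

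$$\min_{0\le\omega\le1}E(1-\omega+\omega\Phi^TS\Phi)=E\min(1,\Phi^TS\Phi)\le310(\hat E\Phi^TS\Phi+\operatorname{tr}S)+2Z/m.$$

The minimax theorem of Fan (1953) allows us to interchange a minimum and a supremum for a function that is affine in each of two arguments ranging over convex sets, provided the minimizing set is compact and the function is continuous on it. Apply it to $\omega$ and $S$, with the weak-* topology of $L^\infty$ for $\omega$. We obtain one $\omega^0$ valid for all $S$. In particular,

$$E(1-\omega^0)+E\omega^0F^2\le310(\hat EF^2+\|w\|^2)+2Z/m.$$

Taking $w=0$ gives the first claim. For the second, combine this bound and the definition of $Z$ with

$$|\hat ErF-E\omega rF|\le\hat EF^2/4+|(\hat E-E)r\chi(F)|+E(1-\omega)+E\omega F^2/4.\qquad\square$$

Both lemmas extend to $F=\theta F_0+\langle w,\Phi\rangle$, simultaneously for $\theta\in\{0,1\}$, where $F_0\in L^2$ is fixed. To see this, use the feature $(\Phi,\sqrt mF_0)$ and the vector $(w,\theta/\sqrt m)$. The squared norm increases by at most $1/m$, which we absorb by adding a constant to $Z$. By Proposition A.1, $\Delta$ increases by at most one.

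**Lemma 4.3** *Let $u_j=F_{0j}+\langle w_j,\Phi_j\rangle$ be $J+1$ such classes, with dimensions $\Delta_j$. Define $U,V$ by (4), and let $R=\sum_j\sigma_j\|w_j\|^2$. Then*

$$m\sup_w\big\{E\ell(U)+2EV-\hat E\ell(U)-\gamma(\hat EV+R)\big\}\prec\sum_j\sigma_j\Delta_j.$$

**Proof** Let $\xi=m\sup_w\{(E-\hat E)\ell(U)-155(EV+\hat EV+2R)\}$. Introduce a second sample and independent uniform signs $\epsilon_i$. The penalty is symmetric in the two samples, so symmetrization and Cauchy–Schwarz give, for $\theta>0$,

$$Ee^{\theta\xi}\le E\exp\Big(2\theta\sup_w\Big\{\sum_i\epsilon_i\ell(U(z_i))-155m(\hat EV+R)\Big\}\Big).$$

We may remove $\ell$ by the contraction argument of Ledoux and Talagrand (1991), applied to one sign at a time. To check that it permits an offset $f(w)$, write $\sup_w(f\pm U)=\alpha\pm u_0$. Then $f\le\alpha-|U-u_0|$, so $\sup_w(f\pm\ell(U))\le\alpha\pm\ell(u_0)$. Finally, $\cosh(2\theta\ell(u_0))\le\cosh(2\theta u_0)$.

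Without $\ell$, the supremum splits into a sum over $j$ with weights $\sigma_j$. Lemma 4.1, for the observation $(z,\epsilon)$ and $r=\epsilon$, bounds each term. Hence $\xi\prec\sum_j\sigma_j\Delta_j$. The same lemma bounds $m\sup_w\{EV-155(\hat EV+R)\}$ in the same way. Adding 157 times this last variable to $\xi$ proves the claim. □

### 4.3 Approximation by kernel expansions

Fix $\lambda>0$ and $p\in H$, and put

$$L_*=L(p)+\lambda\ln(2\kappa)\|p\|_H^2,\qquad\Gamma=2(\gamma+2).$$

Let $T$ be the integral operator, on square integrable functions of $z$, with kernel $\tilde K(z,z')=\varrho(y)\varrho(y')K(x,x')/\lambda$. Unsubscripted norms of functions are $L^2$ norms.

Our features will be the columns $\Phi_j(z)=\tilde K(z,\cdot)/\sigma_j$, regarded as elements of $L^2$. Their second moment operator is $T^2/\sigma_j^2$. By Proposition A.2, their dimensions $\Delta_j=N(T^2/\sigma_j^2)$ satisfy

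$$\sum_j\sigma_j\Delta_j\le64D_{\lambda,\kappa}. \tag{9}$$

**Lemma 4.4** *There is an absolute choice of $a$ with the following property. For every first batch there are weights $\omega_j(z)\in[0,1]$ and coefficients $\beta$ such that $\sum_j\sigma_jE(1-\omega_j)\le\eta$ and*

$$\Lambda(\beta):=-E\ell\Big(\sum_j\sigma_j\omega_ju_j\Big)-\frac\Gamma2\sum_j\sigma_j\big(E\omega_ju_j^2+|\beta_j|^2\big)\ge a(L(h)-L_*)-\eta.$$

*Here $\eta$ is a function of the first batch, and $m\eta\prec D_{\lambda,\kappa}$.*

**Proof** Apply Lemma 4.2 to $\Phi_j$ with $F_0=Tr/\sigma_j$, obtaining $\omega_j^0$ and $Z_j\prec\Delta_j$. Put

$$\omega_j=\min_{i\le j}\omega_i^0,\qquad\eta_j=\frac2m\sum_{i\le j}Z_i,\qquad\eta=\sum_j\sigma_j\eta_j.$$

Then $E(1-\omega_j)\le\eta_j$ and $m\eta\le4\sum_j\sigma_jZ_j\prec D_{\lambda,\kappa}$. For every $w\in L^2$, both $F=Tw/\sigma_j$ and $F=T(r+w)/\sigma_j$ satisfy

$$E\omega_jF^2+|\hat ErF-E\omega_jrF|\le c(\hat EF^2+\|w\|^2+\eta_j). \tag{10}$$

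*First order conditions.* The function $\Lambda$ is differentiable and strongly concave. At its maximizer, put

$$U^\circ=\sum_j\sigma_j\omega_ju_j,\qquad\rho=-\ell'(U^\circ),\qquad v_j=\omega_j(\rho-\Gamma u_j),\qquad F_j=Tv_j/\sigma_j.$$

Differentiating in $\beta_{ji}$ gives $F_j(z_i)=\Gamma\beta_{ji}$. Define

$$Q_j=\Gamma^2E\omega_ju_j^2+\hat EF_j^2,\qquad Q=\sum_j\sigma_jQ_j,\qquad B=-E\ell(U^\circ)-E\rho U^\circ.$$

The definition of $u_j$ gives

$$Ev_ju_j=\Gamma|\beta_j|^2+a1\{j=J\}\hat ErF_J-a1\{j=0\}Ev_0\varrho h.$$

Substituting $\omega_j\rho=v_j+\Gamma\omega_ju_j$ into $E\rho U^\circ$, we obtain

$$\Lambda=B+\frac Q{2\Gamma}+a\big(\sigma_J\hat ErF_J-Ev_0\varrho h\big). \tag{11}$$

The quantity $B$ is an expected Bregman distance of $\ell$. Since $\ell$ is convex and $\ell'$ is $2\kappa$-Lipschitz, $B\ge\|\rho-r\|^2/(4\kappa)$. Also, $v_j-\rho$ is a convex combination of $-\Gamma u_j$ and $-\rho$, with $|\rho|\le1$. Therefore

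$$\sigma_J\|\rho-r\|^2\le4B,\qquad\|v_j-\rho\|^2\le Q_j+\eta_j. \tag{12}$$

Write $\mathcal E=B+Q+\eta$ and $W(v)=\langle v,Tv\rangle$. The constants below do not depend on $a$.

*The smallest amplitude.* Apply (10) with $j=J$ and $w=v_J-r$. By (12),

$$\sigma_J\big(E\omega_JF_J^2+|\hat ErF_J-E\omega_JrF_J|\big)\le c\mathcal E.$$

Cauchy–Schwarz and (12) now give

$$W(v_J)=\sigma_JE\omega_JrF_J+\sigma_JE\omega_J(\rho-r-\Gamma u_J)F_J\le\sigma_J\hat ErF_J+c\mathcal E.$$

*Successive amplitudes.* For $j<J$, let

$$w=v_j-v_{j+1}=(\omega_j-\omega_{j+1})\rho-\Gamma\omega_ju_j+\Gamma\omega_{j+1}u_{j+1}.$$

Since $\omega_{j+1}\le\omega_j$, we have, with the convention $0/0=0$,

$$\|w\|^2\le E(w^2/\omega_j)\le3(\eta_{j+1}+Q_j+Q_{j+1}).$$

The function $F=Tw/\sigma_j=F_j-F_{j+1}/2$ satisfies $\hat EF^2\le2(Q_j+Q_{j+1})$. By (10),

$$W(w)=\sigma_jEwF\le\sigma_j\sqrt{E(w^2/\omega_j)\,E\omega_jF^2}\le c\sigma_j(\eta_{j+1}+Q_j+Q_{j+1}).$$

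These bounds sum to at most $c\mathcal E$. As $W$ is a positive semidefinite quadratic form,

$$\frac{W(v_0)}{J+1}\le W(v_J)+\sum_{j<J}W(v_j-v_{j+1})\le\sigma_J\hat ErF_J+c\mathcal E. \tag{13}$$

*Comparison with $p$.* Let $\bar h=\chi_b(h+U^\circ/\varrho)$, a function of $z$. By the definition of $\bar\phi$, we have $\rho\varrho=-\phi'(\bar h,y)$ and $B=Ed_\phi(\bar h,h;y)$. Hence

$$E\rho\varrho(p-h)=L(h)-L(p)-B+Ed_\phi(\bar h,p;y)\ge L(h)-L(p)-2B+\tfrac12\|p-h\|^2.$$

Here we used $d_\phi(\bar h,p;y)+d_\phi(\bar h,h;y)\ge(p-h)^2/2$. Since $E[\varrho^2\mid x]\le2$,

$$E(v_0-\rho)\varrho(p-h)\ge-\|v_0-\rho\|^2-\tfrac12\|p-h\|^2.$$

Proposition A.3, applied to $E[v_0\varrho\mid x]$, gives

$$Ev_0\varrho p\le\sqrt{\lambda W(v_0)}\,\|p\|_H\le\frac{W(v_0)}{J+1}+\frac{J+1}4\lambda\|p\|_H^2.$$

Combine these three bounds with (12), (13) and $(J+1)/4\le\ln(2\kappa)$. For an absolute $c_*\ge1$, we find

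$$\sigma_J\hat ErF_J-Ev_0\varrho h\ge L(h)-L_*-c_*\mathcal E.$$

Taking $a=1/(2\Gamma c_*)$ in (11) proves the lemma. □

### 4.4 Generalization bounds

**Lemma 4.5** *Fix $k$ and $p\in H$, and define $L_*$ with $\lambda=\lambda_k$. For every fixed $h$ with $|h|\le b$, one round satisfies*

$$m\big(L(h^+)-L_*-(1-a)(L(h)-L_*)\big)\prec D_{\lambda_k,\kappa}+\ln k.$$

**Proof** We start with a scalar bound. For fixed functions $u_j$ and $\theta\ge0$, the variable $X=\ell(U)+\theta V$ satisfies $|X|\le2(1+\theta)$ and $X^2\le2(1+\theta)^2V$. Using $e^u\le1+u+u^2$ for $|u|\le1$, its mean $\bar X$ on a fresh batch obeys

$$E\exp\Big(\frac{m(|\bar X-EX|-EV/2)}{4(1+\theta)^2}\Big)\le2. \tag{14}$$

Hold the first batch fixed. Then $u_j$ is affine in $\beta_j/\sqrt m$, with feature vector $(\tilde K(z_i,z))_{i\le m}/(\sigma_j\sqrt m)$. The second moment matrix of this vector is the Gram matrix of the $\Phi_j(z_i)/\sqrt m$. Its dimension is thus $\Delta_j'=N(\hat E\Phi_j\Phi_j^T)$. Proposition A.1 and (9) give $\sum_j\sigma_j\Delta_j'\prec D_{\lambda_k,\kappa}$.

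Let $U_k,V_k$ belong to the $k$-th candidate, and let $U,V,R$ belong to the coefficients of Lemma 4.4. Apply Lemma 4.3, the minimizing property of the candidate, and (14) with $\theta=\gamma$, in that order. This yields

$$E\ell(U_k)+2EV_k\le E\ell(U)+(\gamma+1)(EV+R)+\xi/m,$$

where $\xi\prec\sum_j\sigma_j\Delta_j'$ for each fixed first batch. For $0\le\omega\le1$,

$$|\chi(u)-\omega u|\le1-\omega+\omega u^2,\qquad\chi(u)^2\le1-\omega+\omega u^2.$$

The right side of the preceding bound is therefore at most $-\Lambda+(\gamma+2)\eta+\xi/m$. Lemma 4.4 and integration over the first batch give

$$m\big(E\ell(U_k)+2EV_k+a(L(h)-L_*)\big)\prec D_{\lambda_k,\kappa}. \tag{15}$$

Finally, hold the first two batches fixed and put $X_i=\ell(U_i)+V_i$. By (14) with $\theta=1$, the variable

$$\xi'=\sup_i\big\{m\big(|(\hat E''-E)X_i|-EV_i/2\big)-32\ln i\big\}$$

satisfies $Ee^{\xi'/16}\le2\sum_ii^{-2}<4$. The selected index $\hat k$ obeys

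$$E\ell(U_{\hat k})+\tfrac12EV_{\hat k}\le E\ell(U_k)+\tfrac32EV_k+(64\ln k+2\xi')/m.$$

Together with (5) and (15), this proves the claim. □

To define the estimator, let $m_i=\lfloor(an/6)(1-a/2)^i\rfloor$, and let $I$ be the first index with $m_I=0$. Start from $h=0$, run rounds with batch sizes $m_{I-1},\dots,m_0$, and call the result $\hat p$. This uses $3\sum_im_i\le n$ observations. We state the main result in the original units.

**Theorem 4.1** *Assume (2), (3) and $EK(x,x')^2<\infty$. For every index $k$, every $p\in H$ and every $t\ge1$, with probability at least $1-e^{-t}$,*

$$L(\hat p)\le L(p)+c_l\lambda_k\ln(2\kappa)\|p\|_H^2+c\,\frac{G^2}{c_l}\cdot\frac{D_{\lambda_k,\kappa}+\ln k+t}n,$$

*where $c$ is an absolute constant. The estimator does not depend on $t$ or on the eigenvalues. If a single scale is supplied, the term $\ln k$ vanishes.*

**Proof** Work in the normalized units. By (2) and (3), $L(0)-L_*\le E(-\phi'(0,y)p-p^2)\le1/4$. Let $\xi_i$ be the positive part of the variable in Lemma 4.5 for the round of size $m_i$. Conditioning on earlier rounds shows that $\xi_i\prec D_{\lambda_k,\kappa}+\ln k$, with a common constant. Iterating, and using $1-a\le(1-a/2)^2$,

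$$L(\hat p)-L_*\le\frac{(1-a)^I}4+\sum_{i<I}\frac{(1-a)^i\xi_i}{m_i}\le\frac2{an}+\frac{12}{an}\sum_{i<I}(1-a/2)^i\xi_i.$$

Since $a$ is absolute, $n(L(\hat p)-L_*)\prec D_{\lambda_k,\kappa}+\ln k$. Markov's inequality and rescaling finish the proof. □

For a ball of known radius, the scale can be selected without an additional term.

**Corollary 4.1** *Take $\lambda_k=2^kG^2/(c_l^2A^2n)$ for $k\ge1$. For every $t\ge1$, with probability at least $1-e^{-t}$,*

$$L(\hat p)\le\inf_{\|p\|_H\le A}L(p)+c\ln(2\kappa)\inf_{\lambda>0}\Big[c_l\lambda A^2+\frac{G^2}{c_l}\cdot\frac{D_{\lambda,\kappa}+t}n\Big].$$

**Proof** Given $\lambda$, use the first $k$ with $\lambda_k\ge\lambda$. Then $D_{\lambda_k,\kappa}\le D_{\lambda,\kappa}$ and

$$\frac{G^2\ln k}{c_ln}\le c_l\lambda_kA^2\le2c_l\lambda A^2+\frac{2G^2}{c_ln}.$$

Both infima are deterministic, so no union bound is needed. □

We now compare with Theorem 4.1 of Zhang (2005). There $K(x,x)\le M^2$, and the best predictor $p_C$ in a convex set $C$ satisfies $|\phi'(p_C(x),y)|\le b_Cc_l$. If $C$ has diameter $A$, his bound on the excess risk of empirical risk minimization is

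$$c_l\lambda A^2+\frac{c_u^2}{c_l}(b_C+MA)^2\epsilon_\lambda(t)^2,\qquad\epsilon_\lambda(t)^2\ge\frac{2tD_\lambda}n.$$

Choose $p_0\in C$ and use the loss $\phi(p_0(x)+q,y)$, treating $x$ as part of the output. Then (3) holds with $b=b_C/2+MA$ and $G=4c_u(b_C+MA)$. With the single scale $\lambda$, our theorem gives

$$L(p_0+\hat p)-L(p_C)\le c_l\lambda\ln(2\kappa)A^2+c\,\frac{c_u^2}{c_l}(b_C+MA)^2\,\frac{D_{\lambda,\kappa}+t}n.$$

Thus $tD_\lambda$ is replaced by $D_{\lambda,\kappa}+t$, at the price of a factor $\ln(2\kappa)$ in the first term. Zhang's inequality covers every estimator in $C$, whereas ours concerns a particular estimator that may leave $C$.

Let $\lambda$ solve $n\lambda A^2=D_{\lambda,\kappa}$, and suppose that $D_{\lambda/\kappa}\le\delta n$. Integrating the tail in Corollary 4.1 and using Proposition 3.1, we obtain for the loss $\phi_\kappa$

$$\frac{D_{\lambda,\kappa}}{c\,n\ln(2\kappa)}\le\mathcal M_n(\mu,A)\le\frac{c\ln(2\kappa)(D_{\lambda,\kappa}+1)}n. \tag{16}$$

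## 5 Examples

### 5.1 Least squares with an arbitrary spectrum

For least squares, a lower bound holds without any condition on $D_\lambda$. Its construction hides one informative direction among many weak coordinates.

**Theorem 5.1** *Let $0<\lambda\le\mu_1$ and $2\le D_{\lambda,1}\le\infty$. For the least squares loss,*

$$\mathcal M_n(\mu,A)\ge\tfrac1{128}\min\{1,\lambda A^2,D_{\lambda,1}/n\}.$$

*Consequently, for each $A>0$, $\mathcal M_n(\mu,A)\to0$ if and only if $\sum_i\mu_i^2<\infty$.*

**Proof** Let $q=\min\{1,\lambda A^2,D_{\lambda,1}/(32n)\}$ and $\nu_i=\min(\mu_{i+1},\lambda)/2$. The first summand of $D_{\lambda,1}$ is less than one, so we can choose a finite $k$ with

$$d:=\sum_{i\le k}(2\nu_i/\lambda)^2\ge\max(1,16qn).$$

Put $\theta_i=\sqrt{2\nu_i/(\lambda d)}\le1$ for $i\le k$. Then $\sum_i\nu_i\theta_i^2=\lambda/2$ and $\sum_i\theta_i^4=1/d$.

Draw independent uniform signs $s_1,\dots,s_k$. With probability $1-q$, let $x=y=0$. Otherwise, call the observation active, let $y$ be a uniform sign, and let the $i$-th coordinate of $x$ be $\sqrt{\nu_i/q}\,o_i$. Given $y$, the $o_i$ are independent signs with means $y\theta_is_i$.

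With $v_i=\sqrt{\nu_i}\theta_is_i$, we have $Exx^T\preceq vv^T+\operatorname{diag}(\nu)$ and $\|v\|^2=\lambda/2$. The first eigenvalue is at most $\lambda\le\mu_1$. By interlacing, the $(i+1)$-st is at most $\nu_i$. The distribution therefore belongs to $\mathcal P(\mu)$.

The predictor $p(x)=\sqrt q\,\langle v,x\rangle/\lambda$ has squared norm $q/(2\lambda)\le A^2$. On an active observation, given $y$, it has mean $y/2$ and variance at most $1/4$. Its gain is at least $q/2$.

Given the training data, the $s_i$ are independent, and Lemma 3.1 shows that their means satisfy $E\bar s_i^2\le2qn\theta_i^2$. For a new active observation, given the data and $y$, the $o_i$ are independent with means $y\theta_i\bar s_i$. A second use of Lemma 3.1 bounds the average gain of every estimator by

$$qE\big(E[y\mid o,\text{data}]\big)^2\le2q\sum_i\theta_i^2E\bar s_i^2\le4q^2n/d\le q/4.$$

This proves the lower bound.

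If $\sum_i\mu_i^2=\infty$, take $\lambda=\mu_1$ to get a positive bound independent of $n$. Otherwise, Corollary 4.1 and $D_{\lambda,1}\le\sum_i\mu_i^2/\lambda^2$ give $\mathcal M_n=O(n^{-1/3})$. □

### 5.2 Slowly decaying eigenvalues

Let $\mu_i=i^{-\alpha}$ with $1/2<\alpha<1$, and fix $A,G,c_l$. Then $D_\lambda=\infty$ for every $\lambda$. Splitting (1) at $i=(\kappa/\lambda)^{1/\alpha}$ gives $D_{\lambda,\kappa}=O(\kappa^{1/\alpha-1}\lambda^{-1/\alpha})$. The expected excess risk is therefore

$$O\Big(\ln(2\kappa)\,\kappa^{\frac{1-\alpha}{1+\alpha}}\,n^{-\frac\alpha{1+\alpha}}\Big).$$

The exponent $\alpha/(1+\alpha)$, familiar for $\alpha>1$, thus persists for all $\alpha>1/2$. Theorem 5.1 shows that it is optimal for least squares, and that uniform learning is impossible for $\alpha\le1/2$.

### 5.3 High dimensional linear prediction

Suppose that there are $d\le\delta n$ nonzero eigenvalues, all equal to $1/d$, and let $A=1$. The balance based on $D_\lambda$ gives $\min(d/n,n^{-1/2})$. In contrast, $D_{\lambda,\kappa}$ is of order $\min(d,1/\lambda,\kappa/(d\lambda^2))$. By (16), the minimax rate for $\phi_\kappa$ is, up to factors $\ln(2\kappa)$,

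$$\min\Big\{\frac dn,\ \frac1{\sqrt n},\ \Big(\frac\kappa{dn}\Big)^{1/3}\Big\}.$$

For $d=\lfloor\delta n\rfloor$, the exponent of $1/n$ moves from $2/3$ to $1/2$ as $\kappa$ grows from $1$ to $\sqrt n$. No dimension determined by the spectrum alone can describe these rates uniformly over the loss.

### 5.4 Lipschitz losses

Let $\phi$ be any convex $G$-Lipschitz loss, such as the hinge or absolute loss. Suppose that $EK(x,x')^2\le S^2$ and $n\ge4$. Take $\kappa=\sqrt n$, let $c_l>0$ be free, and define

$$\tilde\phi(q,y)=\min_u\{\phi(u,y)+c_l(\kappa-1)(q-u)^2\}+c_lq^2.$$

This loss satisfies (2) with $c_u=\kappa c_l$, and (3) with $b=G/(2c_l)$ and $2G$ in place of $G$. Also,

$$\phi-\frac{G^2}{2c_l\kappa}\le\tilde\phi\le\phi+c_lq^2.$$

Apply Theorem 4.1 with the single scale $\lambda=S$ and $t=\sqrt n$. Here $D_{\lambda,\kappa}\le\sqrt n$, and $Ep^2\le SA^2$ for $\|p\|_H\le A$ by Proposition A.3. The excess $\phi$-risk over this ball is at most $c(c_lSA^2\ln n+G^2/(c_l\sqrt n))$. Optimizing $c_l$, we obtain with probability at least $1-e^{-\sqrt n}$

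$$L(\hat p)-\inf_{\|p\|_H\le A}L(p)\le c\,GA\sqrt{S\ln n}\;n^{-1/4}.$$

This remains valid when the classical Rademacher bound $GA\sqrt{EK(x,x)/n}$ is infinite.

## 6 Conclusion

The complexity of kernel regression depends jointly on the spectrum and on the conditioning of the loss. The dimension $D_{\lambda,\kappa}$ describes this dependence, connects the fixed design variance to the usual effective dimension, and remains finite beyond the trace class.

Two questions are left open. The bounds in (16) differ by logarithmic factors in $\kappa$. In addition, our estimator solves nonconvex problems and uses large constants, so the result is statistical and does not supply an efficient algorithm.

## A Properties of the effective dimension

**Proposition A.1** *For a positive trace class operator $S$,*

$$N(S)=\min_{\mathcal U}\{\dim\mathcal U+\operatorname{tr}(PSP)\},$$

*where $\mathcal U$ ranges over finite dimensional subspaces and $P$ projects onto $\mathcal U^\perp$. For at most $2m$ independent copies $\Phi_i$ of $\Phi$,*

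$$N\Big(\frac1m\sum_i\Phi_i\Phi_i^T\Big)\prec N(E\Phi\Phi^T).$$

**Proof** The operator $\min(S,1)$ is dominated by both the identity and $S$. Taking its trace in a basis adapted to $\mathcal U$ gives one inequality. The span of the eigenvectors with eigenvalue above one gives equality.

Choose this optimal space for $S=E\Phi\Phi^T$, and enlarge it by those $\Phi_i$ with $\|P\Phi_i\|^2>m$. The empirical dimension is then at most $\dim\mathcal U+\sum_i\min(1,\|P\Phi_i\|^2/m)$. Since $e^u\le1+2u$ on $[0,1]$, its exponential moment is at most $e^{4N(S)}$. □

**Proposition A.2** *The operator $T$ of Section 4.3 satisfies $\sum_{j=0}^J\sigma_jN(T^2/\sigma_j^2)\le64D_{\lambda,\kappa}$.*

**Proof** Let $\mathcal R$ map $f(x)$ to $\varrho(y)f(x)$. Then $\|\mathcal R\|^2\le2$ and $T=\mathcal RT_K\mathcal R^*/\lambda$. The $i$-th eigenvalue of $T$ is thus at most $2u$, where $u=\mu_i/\lambda$. Summing geometric series and using $\sigma_J>1/(2\kappa)$,

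$$\sum_j\min(\sigma_j,4u^2/\sigma_j)\le\min(2,8u,16\kappa u^2)\le64\,\frac u{1+u}\cdot\frac{\kappa u}{1+\kappa u}.$$

Now sum over $i$. □

**Proposition A.3** *The operator $T_K$ is positive semidefinite. Every $p\in H$ satisfies $Ep^2\le\mu_1\|p\|_H^2$ and, for every $v\in L^2$,*

$$|Evp|\le\|p\|_H\langle v,T_Kv\rangle^{1/2}.$$

**Proof** If $v$ vanishes where $K(x,x)>M$, then $p\mapsto Evp$ is a bounded functional on $H$. Its representer is $T_Kv$, with squared norm $\langle v,T_Kv\rangle$. This gives positivity and the displayed inequality for such $v$. Taking $v=p\,1\{K(x,x)\le M\}$ and letting $M\to\infty$ bounds $Ep^2$. The general case follows by approximation in $L^2$. □
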